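# Universal Binning: Estimating All Dependency Functions at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dependency function should not change when the values of a random variable are relabelled. Many functions have this property, and each comes with its own estimators. Can one table, computed from the data, serve them all? We show that a histogram, shrunk towards independence by an explicit rule, is *universal*: at every bivariate law of infinite rank, its plug-in is strongly consistent for every invariant function that has a consistent estimator at all. No continuity, convexity or monotonicity is assumed. Under every law, it also gives lower confidence bounds that hold simultaneously for all sample sizes and all functions obeying the data-processing inequality. We then find the exact scope of this phenomenon. The two guarantees can be combined precisely at the laws of full rank. Without the confidence bounds, two estimators cover all bivariate laws, and one does not. For three or more variables, universality holds under infinite partition rank, but no countable family of estimators covers all laws.

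## 1. Introduction

Since Rényi's list of 1959 [17], invariance under one-to-one transformations has been a standard demand on a measure of dependence. Berkelmans, Bhulai, van der Mei and Pries [4] keep it as their property II.7. They propose the BP dependency function
$$\mathrm{Dep}(Y|X)=\mathrm{UD}(X,Y)/\mathrm{UD}(Y,Y),$$
where UD is the $L^1$ distance between the joint law and the product of its margins. Mutual information, maximal correlation and Pearson's mean square contingency are invariant too.

How should such a number be obtained from data? The authors of [4] recommend binning, and observe that the binned score seems too high. They end by asking whether it can be corrected, and which binning algorithm is best. The same questions arise for every invariant function, and an analyst who has not chosen between these functions would like a single answer.

There are two difficulties. An invariant function can be discontinuous, as the indicator of independence is. It may also owe its estimability to a procedure that has nothing to do with bins.

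Our approach uses *garblings*: laws obtained by passing each variable through its own noisy channel. An estimable invariant function is automatically continuous along garblings of the true law. We therefore look for an estimate that is *exactly* a garbling of the unknown law, sampling error included. This is possible because dependence below the resolution of the bins can be used to reproduce the sampling error in the bins.

We make three contributions:

- We give an explicit correction of binning that is consistent for all estimable dependency functions at once, at every law of infinite rank.
- We determine exactly where an estimator can be universal without overstating dependence, and show that exactly two estimators are needed to cover all pairs.
- We extend the positive result to any number of variables, and show that from three variables on, countably many estimators do not suffice.

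Section 2 lists the properties we ask of an estimator, and Section 3 compares earlier methods with this list. The new estimators are defined in Section 4. Section 5 derives the main theorems from lemmas proved in the appendix, and Section 6 discusses limitations.

## 2. Desired Properties of an Estimator

What exactly is to be estimated? Let $X_1,\dots,X_d$ be continuous, discrete or categorical variables, coded as real numbers, with distribution functions $F_j$. With independent uniform $V_j$, put
$$U_j=F_j(X_j-)+V_j\big(F_j(X_j)-F_j(X_j-)\big).$$
The law $P$ of $U$ is a *copula*, that is, a law on $[0,1)^d$ with uniform margins [18]. Let $\mathcal C$ be the set of copulas, and $\Pi$ the uniform one.

If $X_j$ has no atoms, $U_j$ is a relabelling of it. In general, each of $X_j$ and $U_j$ can be generated from the other. So UD, and every other measure obeying data processing in each argument, is a function of $P$.

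A *channel* is a Markov kernel on $[0,1)$ that preserves the uniform law. Applying channels $K=(K_1,\dots,K_d)$ independently to the coordinates gives the *garbling* $KP$; the notion goes back to Blackwell [6]. We call a map $D:\mathcal C\to[-\infty,\infty]$

- a *dependency function* if it is unchanged when measure-preserving bijections, modulo null sets, are applied to the coordinates;
- *monotone* if $D(KP)\le D(P)$ for all $K$ and $P$;
- *estimable* if there are measurable functions $T_n$ of an i.i.d. sample of size $n$ from $P$ such that $T_n\to D(P)$ in probability, for every $P\in\mathcal C$.

Thus, of the eight properties in [4], we assume only II.7. Every weakly lower semicontinuous $D$ is estimable (Lemma 1). Examples are UD, mutual information, each canonical correlation, and the mean square contingency $\chi^2(P)=\|dP/d\Pi-1\|_2^2$, taken to be infinite if there is no density. For continuous $Y$ the BP function is $\mathrm{UD}/2$.

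Fix $\alpha\in(0,\frac12)$ throughout.

**Desired property E.1 (One estimate):** The estimator returns a copula $\hat P_n$, computed without knowing $D$. The reported score is $D(\hat P_n)$.

**Desired property E.2 (Generally applicable):** It uses only the ranks of the data, with ties broken by the $V_j$.

**Desired property E.3 (Never overstating):** For every $P$, with probability at least $1-\alpha$,
$$D(\hat P_n)\le D(P)\quad\text{for all $n$ and all monotone $D$.}$$
Both $n$ and $D$ may then be chosen after seeing the data. Unbiasedness would be too much to ask: Kong [14] shows that it is impossible for any nonzero measure that vanishes at independence and obeys data processing across alphabet sizes.

**Desired property E.4 (Universal at $P$):** Under $P$, we have $D(\hat P_n)\to D(P)$ in probability for every estimable dependency function $D$.

Our positive results give E.4 in a stronger form, on one event of probability one for all $D$ together. Our negative results apply to all measurable copula-valued estimators, even those that observe $U$ itself.

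## 3. Assessment of the Desired Properties for Existing Estimators

Binned ranks are known to give consistent plug-ins for particular measures and families of measures [2, 13, 19]. Ansari and Wiesel [3] obtain stability and rates through adapted optimal transport. These results concern directed measures, which need not satisfy II.7, and they use continuity properties of the measure. For our class, plain binning fails at most densities, in the sense of category (Section 5.2).

The minimum of the score over the number of bins, considered in [4], can fail even for the BP function.

**Example 1.** Take $Y\sim\mathcal U(-1,1)$ and $X=Y^2$, as in [4]. Then $\mathrm{Dep}(Y|X)=1$. The sign of $Y$ is independent of $X$, so the score with two bins per axis tends to $0$. Hence so does the minimum.

Three earlier ideas are closer to our aim. Donoho [10] obtains lower confidence bounds by minimising a functional over a confidence set. This gives one-sided guarantees, but the minimiser depends on the functional, and consistency rests on semicontinuity. In wavelet regression, his soft-thresholding estimate is with high probability at least as smooth as the truth in a whole scale of norms [11]. Finally, profile maximum likelihood is one plug-in for many symmetric properties of a discrete law [1].

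We know of no earlier estimator with property E.4 on a rich class of laws. Table 1 summarises the comparison for pairs.

| Method | E.1 | E.2 | E.3 | E.4 holds at |
|---|:-:|:-:|:-:|---|
| Plain binning of ranks, slowly refined | ✓ | ✓ | ✗ | at most a meagre set of densities |
| Infimum over a confidence set | ✗ | ✓ | ✓ | not applicable |
| $H_n$ (Section 4.2) | ✓ | ✓ | ✓ | all laws of infinite rank |
| $A_n$ (Section 4.3) | ✓ | ✓ | ✓ | exactly the laws of full rank |
| $B_n$ (Section 4.3) | ✓ | ✓ | ✗ | all laws of finite rank |

*Table 1: Properties of estimators for $d=2$.*

## 4. The Universal Estimators

### 4.1 Tables and rank

A *level* is a power of two. At level $m$, the intervals are $I_a=[\frac{a-1}m,\frac am)$, and the *cells* are their products. The *table* of $P$ lists its cell probabilities. The *checkerboard* $P_m$ has the same table and is uniform within cells.

Let $\rho(P,Q)$ be the supremum of $|P(C)-Q(C)|$ over the cells of all levels. This metrises weak convergence, under which $\mathcal C$ is compact. Also, $\rho(P_m,P)\le1/m$.

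Given ranks $R_{ij}$, let $C_n$ be the copula that spreads mass $1/n$ uniformly over each cube $\prod_j[\frac{R_{ij}-1}n,\frac{R_{ij}}n)$. Our confidence set is
$$\mathcal S_n=\{Q\in\mathcal C:\rho(Q,C_n)\le\tau_n\},\qquad \tau_n=(2d+1)\sqrt{\frac{\log\big(2(d+2)n^{d+1}(n+1)/\alpha\big)}{2n}}.$$

For $d=2$, the *rank* of $P$ is the supremum of the ranks of its tables. Equivalently, it is the rank of the operator $v\mapsto E[v(U_2)\mid U_1]$. Garbling cannot increase it, and the set $\mathcal R_r$ of copulas of rank at most $r$ is closed.

If the rank $r$ is finite, the singular value decomposition gives the density
$$p(x,y)=1+\sum_{i=1}^{r-1}\sigma_if_i(x)g_i(y).\tag{1}$$
Here $\sigma_i>0$, and $f=(f_i)$ and $g=(g_i)$ are orthonormal families with mean zero. They are bounded, because the operator and its adjoint preserve boundedness. The essential ranges of $f$ and $g$ list the distinct rows and columns of $p$, and each has at least $r$ points.

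We call $P$ **deficient** if its rank $r$ is finite and both ranges have more than $r$ points. Otherwise $P$ has **full rank**.

**Example 2.** Infinite rank holds for every dependent bivariate normal law, for the additive-noise experiment in [4], and for every copula without a bounded density. Full rank also holds under independence, when one variable is binary, and when one variable is a function of the other. The density $1+(1-2x)(1-2y)$ is deficient.

### 4.2 Definition of the shrunken histogram

Let $d=2$. Write $\hat\sigma_k(N)$ for the $k$th largest singular value of $N$ times the level-$N$ table of $C_n$. Call a level $m\ge2$ *supported* if
$$\hat\sigma_{3m}(N)\ge(N^2+m^5N)\,\tau_n\quad\text{for some level $N$ with }4m\le N\le n.\tag{2}$$
Let $m=m_n$ be the largest supported level, or $1$ if there is none. Define
$$H_n=\Big(1-\frac1m\Big)^2(C_n)_m+\Big(1-\Big(1-\frac1m\Big)^2\Big)\Pi.\tag{3}$$
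So we bin the ranks, and then replace each variable by independent noise with probability $1/m$. This is the random selection of property II.5 in [4], applied to both variables.

### 4.3 Definition of the common-garbling estimators

For $\mathcal M\subseteq\mathcal C$, consider the copulas that are garblings of *every* member of $\mathcal S_n\cap\mathcal M$. One of them is $\Pi$. Let $G_n[\mathcal M]$ be one whose distance to $C_n$ is within $1/n$ of the infimum. Define
$$A_n=G_n[\mathcal C],\qquad\text{and for $d=2$,}\qquad B_n=G_n[\mathcal R_{\hat r_n}],$$
where $\hat r_n$ is the smallest rank occurring in $\mathcal S_n$. For each $n$ the ranks take finitely many values, so these choices raise no measurability problem.

## 5. Properties of the Universal Estimators

### 5.1 What can be achieved for pairs

**Theorem 1.** *Let $d=2$.*

*(a) $H_n$ and $A_n$ satisfy E.1–E.3.*

*(b) $H_n$ is universal at every law of infinite rank, $A_n$ at every law of full rank, and $B_n$ at every law of finite rank. In each case, almost surely, the plug-in converges to $D(P)$ for all estimable dependency functions $D$.*

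*Proof.* Properties E.1 and E.2 hold by construction.

**Property E.3 (Never overstating):** By Lemma 1, with probability at least $1-\alpha$ we have $P\in\mathcal S_n$ for all $n$. Whenever $P\in\mathcal S_n$, the estimate $A_n$ is a garbling of $P$ by definition, and $H_n$ is one by Lemma 4.

**Property E.4 (Universal):** We work on the almost sure event that $P\in\mathcal S_n$ for all large $n$. By Lemma 3, it suffices that the estimates are eventually garblings of $P$ and converge to $P$.

Suppose $P$ has infinite rank. For each $m$, some table of $P$ at a level $N\ge4m$ has rank at least $3m$, so (2) eventually holds. Hence $m_n\to\infty$, and $\rho(H_n,P)\le\tau_n+3/m_n\to0$.

For the other two estimators, call $P\in\mathcal M$ *stable in $\mathcal M$* if, for every $\eta>0$, some $Q$ with $\rho(Q,P)<\eta$ is a garbling of every $P'\in\mathcal M$ sufficiently close to $P$. The set $\mathcal S_n$ has diameter at most $2\tau_n$, so such a $Q$ is eventually a candidate for $G_n[\mathcal M]$. Then $G_n[\mathcal M]$ is a garbling of $P$, and
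$$\rho(G_n[\mathcal M],P)\le\eta+2\tau_n+1/n.$$
Thus $G_n[\mathcal M]$ is universal at every law that is stable in $\mathcal M$.

By Lemma 6, laws of full rank are stable in $\mathcal C$, and laws of rank $r<\infty$ are stable in $\mathcal R_r$. In the second case $\hat r_n=r$ eventually, because $\mathcal R_{r-1}$ is closed. ∎

If $Y$ has atoms, the BP function is obtained by estimating its numerator and denominator separately. The pair $(Y,Y)$ always has full rank.

### 5.2 What cannot be achieved for pairs

Let $\mathcal D$ be the set of copulas with a density. It is complete in the total variation distance TV.

**Theorem 2.** *Let $d=2$, and let $\hat P_n$ be any estimator.*

*(a) If it satisfies E.3, then $\chi^2(\hat P_n)$ is inconsistent at every deficient law.*

*(b) If $\chi^2(\hat P_n)$ is consistent at every deficient law, then the laws in $\mathcal D$ at which $\hat P_n$ is universal form a meagre set.*

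*Consequently, an estimator satisfying E.3 can be universal at $P$ if and only if $P$ has full rank. The smallest number of estimators such that one of them is universal at each bivariate law is two.*

*Proof.* Let $\mathcal G(P)$ be the closure of the set of garblings of $P$, and put
$$D_P(Q)=\mathbf 1\{Q\notin\mathcal G(P)\}.$$
This dependency function is monotone and lower semicontinuous, hence estimable.

(a) Applying E.3 to $D_P$ gives $\Pr_P(\hat P_n\in\mathcal G(P))\ge1-\alpha$ for all $P$ and $n$. Lemma 8 now gives the claim.

(b) Define
$$\mathcal F_k=\{P\in\mathcal D:\ \Pr\nolimits_P(\hat P_n\in\mathcal G(P))\ge1-\alpha\text{ for all }n\ge k\}.$$
Universality at $P\in\mathcal D$, applied to $D_P$, puts $P$ in some $\mathcal F_k$.

Each $\mathcal F_k$ is closed. Indeed, let $P^i\in\mathcal F_k$ tend to $P$ in total variation. Since $\rho(KP^i,KP)\le\mathrm{TV}(P^i,P)$ for every $K$, a copula lying in infinitely many $\mathcal G(P^i)$ lies in $\mathcal G(P)$. So for $n\ge k$,
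$$\Pr\nolimits_P(\hat P_n\in\mathcal G(P))\ge\limsup_i\Pr\nolimits_P(\hat P_n\in\mathcal G(P^i))\ge1-\alpha-\lim_i n\,\mathrm{TV}(P^i,P)=1-\alpha.$$

By Lemma 8, no deficient law is an interior point of $\mathcal F_k$. It remains to show that deficient laws are dense. The Fejér means of a copula density are copula densities and converge to it in $L^1$. They are trigonometric polynomials, and every nonconstant one is deficient, because $f$ and $g$ in (1) are then continuous and nonconstant. The constant density is the limit of $1+t\cos(2\pi x)\cos(2\pi y)$ as $t\to0$.

Hence each $\mathcal F_k$ is nowhere dense. The consequences follow from Theorem 1 and the Baire category theorem. ∎

Plain binning $(C_n)_m$, with $m\to\infty$ and $m^2\tau_n\to0$, is consistent for $\chi^2$ at every bounded density, by Lemma 1. Theorem 2 therefore gives the first row of Table 1. By contrast, $H_n$ is universal outside the meagre set $\bigcup_r\mathcal R_r\cap\mathcal D$.

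### 5.3 More than two variables

For $J\subseteq\{1,\dots,d\}$, view the margin $P_J$ as the multilinear form $(w_j)_{j\in J}\mapsto E\prod_{j\in J}w_j(U_j)$ on dyadic step functions. It has *finite partition rank* if it is a finite sum of products of two multilinear forms in complementary nonempty sets of arguments. For $|J|=2$ this means finite rank.

**Theorem 3.** *Let $d\ge3$.*

*(a) $A_n$ satisfies E.1–E.3. It is universal at every $P$ whose margins $P_J$, $|J|\ge2$, all have infinite partition rank. This includes every nondegenerate normal law with no zero correlation.*

*(b) No countable family of estimators contains, for each $P$, one that is universal at $P$.*

*Proof.* (a) The proof of Theorem 1 applies, with Lemma 7 in place of Lemma 6. Normal laws are treated in Lemma 9.

(b) Put $s_j=\operatorname{sign}(x_j-\frac12)$. For $0<\theta<\frac12$, let $P^\theta$ have density
$$1+\tfrac18(s_1s_2+s_2s_3+s_1s_3)+\theta s_1s_2s_3.$$
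By fact (N3) in the appendix, each $Q\in\mathcal G(P^\theta)$ has a density of this form, with the $s_j$ replaced by mean-zero functions of $x_j$. Let $E_\theta$ consist of those $Q$ for which all three functions are nonzero.

The four nonconstant terms $q_{12},q_{23},q_{13},q_{123}$ are determined by $Q$, by integrating out variables. On $E_\theta$,
$$\frac{\|q_{123}\|_2^2}{\|q_{12}\|_2\|q_{23}\|_2\|q_{13}\|_2}=512\,\theta^2.$$
So the sets $E_\theta$ are disjoint.

The indicator that $Q_{\{1,2,3\}}$ is nonzero on some bounded mean-zero functions is a lower semicontinuous dependency function. Universality at $P^\theta$, applied to it and to $D_{P^\theta}$, gives $\Pr_{P^\theta}(\hat P_n\in E_\theta)\to1$. The event $\{\hat P_n\in E_\theta\}$ then has positive Lebesgue measure for some $n$. By disjointness, each estimator achieves this for only countably many $\theta$. ∎

## 6. Discussion and Further Research

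Binning does admit a correction, and the correction does not depend on the dependency function. At a law of infinite rank, whatever invariant quantity can be learned from data can be read off from (3).

The results concern consistency and validity. The constants in (2) are crude: with the 5,000 observations used in [4], $H_n$ simply returns $\Pi$. What is the best rate compatible with E.3, and how does it depend on the singular values of $P$? Can $A_n$ and $B_n$ be computed efficiently?

Two limits of scope remain. Coefficients that use the ordering of the values are not dependency functions in our sense, and with atoms we treat only functions of the copula. Also, for $d\ge3$ we give only a sufficient condition for E.3 and E.4 to be compatible. We leave the exact analogue of full rank open.

## Appendix

### Notation

For bounded measurable $w_j$, write $P(w_1,\dots,w_d)=\int\prod_jw_j(x_j)\,dP$. We use three elementary facts.

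**(N1)** This quantity is continuous in $P$. Indeed, the margins are fixed, so bounded $L^1$ approximation of the $w_j$ by step functions is uniform in $P$. Hence $P\mapsto KP$ is continuous, and it maps each $\mathcal G(P)$ into itself.

**(N2)** For a system $u=(u_{j,a})_{j\le d,\,a\le m}$ of functions with
$$\sum_au_{j,a}=1,\qquad\int u_{j,a}=1/m,\tag{4}$$
let $\Phi_P(u)$ be the table with entries $P(u_{1,a_1},\dots,u_{d,a_d})$. If $u\ge0$, the checkerboard with this table is a garbling of $P$: send $x_j$ to a uniform point of $I_a$ with probability $u_{j,a}(x_j)$.

**(N3)** For a channel $K$ with uniform input $X$ and output $X'$, define $Kw$ by $Kw(X')=E[w(X)\mid X']$. This is a mean-preserving contraction of $L^2$. Suppose the density of $P$ is a finite sum of products of bounded univariate functions. Garbling then replaces each factor $w$ in coordinate $j$ by $K_jw$. Moreover, every member of $\mathcal G(P)$ is a garbling. This is because the possible laws of $(X,X')$ form a compact set, on which $\int_IKw$ is continuous by (N1), for every interval $I$.

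### A.1 The confidence set

**Lemma 1.** *$\Pr_P(P\notin\mathcal S_n)\le\alpha/(n(n+1))$. Hence $P\in\mathcal S_n$ for all $n$ with probability at least $1-\alpha$, and for all large $n$ almost surely. Every lower semicontinuous $D$ is estimable.*

*Proof.* Put $t=\tau_n/(2d+1)$. There are at most $2n^d$ cells of level at most $n$. There are at most $dn$ sets $\{x_j<c\}$ with $c>0$ an endpoint at such a level. By Hoeffding's inequality, with probability at least $1-\alpha/(n(n+1))$, the frequencies of all these sets in the $U$-sample are within $t$ of their probabilities.

Let $w_{ij}(I)$ be the fraction of $[\frac{R_{ij}-1}n,\frac{R_{ij}}n)$ that lies in $I$. For $I=[0,c)$, the differences $w_{ij}(I)-\mathbf 1\{U_{ij}\in I\}$ have the same sign for all $i$. Their average absolute value is therefore at most $t$. For a dyadic interval of level at most $n$, it is at most $2t$.

The $C_n$-mass of a cell is the average over $i$ of a product of $d$ such fractions, so its error is at most $(2d+1)t$. Cells of level above $n$ have mass below $1/n\le\tau_n$ under every copula.

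The second claim follows by summation and Borel–Cantelli. For the third, use $T_n=\inf_{\mathcal S_n}D$, as in [10]. ∎

### A.2 Continuity along garblings

Let $\Gamma$ be the group of maps that permute the intervals of some level by translations, separately in each coordinate. The next lemma is a version of Brown's approximation theorem [8].

**Lemma 2.** *The orbit $\Gamma P$ is dense in $\mathcal G(P)$.*

*Proof.* Fix $K$ and a level $m$. Put $u_{j,a}=K_j(\cdot,I_a)$, so that $KP$ has table $\Phi_P(u)$. Let $u^N$ be obtained by averaging $u$ over the level-$N$ intervals. Give each such interval in coordinate $j$ an independent label, equal to $a$ with probability $u^N_{j,a}$. Let $L_{j,a}$ be the union of the intervals labelled $a$.

The random variable $P(\prod_jL_{j,a_j})$ has mean $\Phi_P(u^N)_a$, which tends to $\Phi_P(u)_a$. Its variance is at most $d/N$, since two points have independent labels unless they share an interval in some coordinate.

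So we can choose labellings whose tables converge to $\Phi_P(u)$. In particular, the length of $L_{j,a}$ tends to $1/m$, and changing $o(N)$ labels makes it exactly $1/m$. Some $\gamma\in\Gamma$ then maps each $L_{j,a}$ onto $I_a$. The level-$m$ table of $\gamma P$ tends to that of $KP$, and $m$ was arbitrary. ∎

The following category argument is of the kind used in [9, 15]. The random relabelling is Owen's scrambling [16].

**Lemma 3.** *Let $D$ be an estimable dependency function. If $Q_k\in\mathcal G(P)$ and $Q_k\to P$, then $D(Q_k)\to D(P)$.*

*Proof.* After a homeomorphism, we may assume that $D$ and its estimators $T_n$ take values in $[0,1]$.

Take an independent fair bit for each coordinate and each finite binary word. Let $h$ add to each binary digit of $x_j$, modulo 2, the bit indexed by $j$ and the preceding digits. Every such $h$ is a coordinatewise measure-preserving bijection modulo null sets. For an i.i.d. sample $Z_1,\dots,Z_n$ from $Q$, independent of $h$, put
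$$t_n(Q)=E\,T_n(hZ_1,\dots,hZ_n).$$
Given $h$, the expectation tends to $D(hQ)=D(Q)$. So $t_n\to D$ pointwise, by dominated convergence.

Except with probability at most $dn^2/m$, the sample points occupy distinct level-$m$ intervals in every coordinate. Their later digits are then altered by distinct independent bits, so the law of the scrambled sample depends only on their cells. Thus $t_n$ is uniformly within $dn^2/m$ of a polynomial in the level-$m$ table. Hence $t_n$ is continuous.

A pointwise limit of continuous functions on a nonempty compact metric space has a point of continuity [12, Theorem 24.14]. So for every $\varepsilon>0$, the function $D$ oscillates by less than $\varepsilon$ on some nonempty relatively open set $O\subseteq\mathcal G(P)$.

By Lemma 2, $\gamma P\in O$ for some $\gamma\in\Gamma$. By (N1), $\gamma Q_k\in O$ for large $k$. Invariance now gives $|D(Q_k)-D(P)|<\varepsilon$. ∎

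### A.3 Reproducing the sampling error

**Lemma 4.** *If $P\in\mathcal S_n$, then $H_n$ is a garbling of $P$.*

*Proof.* If $m=1$, then $H_n=\Pi$. Otherwise take $N$ as in (2), and put $\varepsilon=1/m$ and $\sigma=m^5N\tau_n$.

Consider the form $P(\cdot,\cdot)$ on level-$N$ step functions, with the $L^2$ inner product. Its matrix is $N$ times the table of $P$. This differs from its empirical version by at most $N^2\tau_n$ in operator norm. So its $3m$th singular value is at least $\sigma$.

With $I_a$ the level-$m$ intervals, restrict the form to the subspaces
$$\{\varphi:P(\varphi,\mathbf 1_{I_b})=0\text{ for all }b\},\qquad\{\psi:P(\mathbf 1_{I_a},\psi)=0\text{ for all }a\}.$$
Both consist of mean-zero functions and have codimension at most $m$. By interlacing, the restricted form has $m$ singular values $s_i\ge\sigma$. Take orthonormal $e_i$ in the first subspace and orthonormal $e_i'$ in the second, with $P(e_i,e'_k)=s_i\delta_{ik}$.

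Let $p$ and $\hat p$ be the level-$m$ tables of $P$ and $C_n$. The matrix $\Delta=(1-\varepsilon)^2(\hat p-p)$ has zero row and column sums, and operator norm at most $m\tau_n$. Write its singular value decomposition as $\sum_i\mu_i\xi_i\zeta_i^{\top}$ with $\mu_i>0$, and set
$$\varphi_a=\sum_i\sqrt{\mu_i/s_i}\;\xi_i(a)\,e_i,\qquad\psi_b=\sum_i\sqrt{\mu_i/s_i}\;\zeta_i(b)\,e_i'.$$
Then $P(\varphi_a,\psi_b)=\Delta_{ab}$ and $\sum_a\varphi_a=\sum_b\psi_b=0$. Furthermore,
$$\|\varphi_a\|_\infty^2\le N\|\varphi_a\|_2^2\le Nm\tau_n/\sigma=(\varepsilon/m)^2,$$
and likewise for $\psi_b$. Hence the functions
$$u_{1,a}=(1-\varepsilon)\mathbf 1_{I_a}+\frac\varepsilon m+\varphi_a,\qquad u_{2,b}=(1-\varepsilon)\mathbf 1_{I_b}+\frac\varepsilon m+\psi_b$$
are nonnegative and satisfy (4). Terms containing exactly one of $\varphi_a,\psi_b$ vanish, so
$$P(u_{1,a},u_{2,b})=(1-\varepsilon)^2p_{ab}+\frac{1-(1-\varepsilon)^2}{m^2}+\Delta_{ab}.$$
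This is the table of $H_n$, and (N2) finishes the proof. ∎

### A.4 Stability

Let $\mathcal U_m$ be the affine space of systems of dyadic step functions satisfying (4), with no sign constraint. Let $W_m(P)$ be the real Zariski closure of $\Phi_P(\mathcal U_m)$. The copulas that satisfy all polynomial identities of $P$ form the set
$$\mathcal V(P)=\{P'\in\mathcal C:W_m(P')\subseteq W_m(P)\text{ for all }m\}.$$

We use the following standard facts [7, Chapters 2–3]. The Zariski closure $W$ of the image of an affine space under a polynomial map is irreducible. If $\dim W=s$, the Jacobian has rank $s$ outside a proper algebraic subset. The singular points of $W$ form a proper algebraic subset, and near any other point $W$ is a smooth $s$-dimensional manifold.

**Lemma 5.** *Every $P$ is stable in $\mathcal V(P)$.*

*Proof.* Fix $\eta>0$ and a level $m>2/\eta$, and put $W=W_m(P)$. Restricting $\Phi_P$ to systems of level $N$, for growing $N$, gives an increasing chain of irreducible Zariski closures. Each strict inclusion raises the dimension, so the chain reaches $W$. Fix such a level $N\ge m$, and put $s=\dim W$.

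Outside a proper algebraic subset of the level-$N$ systems, $\Phi_P$ has rank $s$ and takes a nonsingular value. The strictly positive systems form an open set whose closure contains $(\mathbf 1_{I_a})$. We can therefore choose a strictly positive $u^*$ outside the exceptional subset, such that the checkerboard $Q$ with table $t^*=\Phi_P(u^*)$ satisfies $\rho(Q,P)<\eta$.

Choose a linear map $\pi$ to $\mathbb R^s$ that is injective on the tangent space of $W$ at $t^*$. Then $\pi$ is injective on $W\cap O$ for some neighbourhood $O$ of $t^*$, and $\pi\circ\Phi_P$ is a submersion at $u^*$.

Now $\Phi_{P'}(u)$ is polynomial in $u$ and in the level-$N$ table of $P'$. By the implicit function theorem, for $P'$ near $P$ there is a system $u'$ with
$$\pi\Phi_{P'}(u')=\pi t^*,\qquad u'\to u^*\text{ as }P'\to P.$$
For $P'$ close enough, $u'$ is positive and $\Phi_{P'}(u')\in O$. If $P'\in\mathcal V(P)$, this table also lies in $W$, so it equals $t^*$. By (N2), $Q$ is a garbling of $P'$. ∎

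To identify $\mathcal V(P)$, write $u_{j,a}=1/m+v_{j,a}$. The $v_{j,a}$ with $a<m$ are arbitrary mean-zero step functions, and they determine $v_{j,m}$. In each index of the table, pass from $u_{j,1},\dots,u_{j,m}$ to $1,v_{j,1},\dots,v_{j,m-1}$. This gives affine coordinates on the space of real tables with uniform margins, in which $\Phi_P(u)$ becomes
$$t_{J,a}=P_J\big((v_{j,a_j})_{j\in J}\big),\qquad|J|\ge2,\quad a\in\{1,\dots,m-1\}^J.\tag{5}$$

**Lemma 6.** *Let $d=2$. A law of finite rank $r$ is stable in $\mathcal R_r$. A law of full rank is stable in $\mathcal C$.*

*Proof.* Let $P$ have rank $r\le\infty$. On mean-zero functions, its form has rank $r-1$. So (5) runs through exactly the matrices of rank at most $r-1$. Hence $\mathcal V(P)\supseteq\mathcal R_r$, where $\mathcal R_\infty=\mathcal C$, and Lemma 5 applies.

It remains to treat finite full rank. Suppose that $g$ in (1) takes exactly $r$ values; the case of $f$ is symmetric. Let $K$ keep the first coordinate and resample the second uniformly within its level set of $g$. Then $KP=P$, and $P'\mapsto KP'$ maps $\mathcal C$ continuously into $\mathcal R_r$. A garbling of $KP'$ is a garbling of $P'$, so stability in $\mathcal R_r$ implies stability in $\mathcal C$. ∎

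The next proof adapts the minimal-degree argument of Bik, Draisma and Eggermont [5].

**Lemma 7.** *If every $P_J$ with $|J|\ge2$ has infinite partition rank, then $P$ is stable in $\mathcal C$.*

*Proof.* By Lemma 5, it suffices to show that no nonzero polynomial vanishes on all the values (5).

Suppose $F$ does, and has minimal degree. It is not constant. Choose a variable $t_{J,a}$ that occurs in $F$, with $J$ maximal under inclusion. By minimality, $\partial F/\partial t_{J,a}$ takes a value $c\ne0$ at the image of some $v$.

For $j\in J$, replace $v_{j,a_j}$ by $v_{j,a_j}+z_jw_j$, where $z_j\in\mathbb R$ and $w_j$ is any mean-zero step function. Each coordinate (5) becomes multi-affine in $z$. Its coefficient of $\prod_{j\in B}z_j$ is a multilinear form in $(w_j)_{j\in B}$. Among the variables of $F$, only $t_{J,a}$ contains the full product $\prod_{j\in J}z_j$, by maximality of $J$.

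Take the coefficient of this product in the identity $F=0$. It equals $c\,P_J((w_j)_{j\in J})$, plus finitely many products of forms over partitions of $J$ into at least two blocks. So $P_J$ has finite partition rank on mean-zero functions.

Splitting arbitrary $w_j$ into their means and centred parts adds finitely many terms, each with a factor $\int w_j$. Thus $P_J$ has finite partition rank, a contradiction. ∎

### A.5 Deficient laws

**Lemma 8.** *For each deficient $P$ there is $\eta>0$ with the following property. If, for some $n$, an estimator satisfies $\Pr_{P'}(\hat P_n\in\mathcal G(P'))\ge1-\alpha$ for all $P'$ in a neighbourhood of $P$ in $\mathcal D$, then*
$$\Pr\nolimits_P\big(\chi^2(\hat P_n)\le\chi^2(P)-\eta\big)\ge1-2\alpha.$$

*Proof.* Write $P$ as in (1). The essential range of $f=(f_1,\dots,f_{r-1})$ has more than $r$ points, so the polynomials in $f$ span a space of dimension greater than $r$. Choose one, $f_r$, that has mean zero, satisfies $|f_r|\le1$, and is linearly independent of $f_1,\dots,f_{r-1}$. Choose $g_r$ likewise. For $0<t<1$, let $P^t$ have density
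$$(1-t)\,p(x,y)+t\,\big(1+f_r(x)g_r(y)\big).$$

Every unit vector in the span of $f_1,\dots,f_r$ equals $h(f)$, for a polynomial $h$ from a compact family. These polynomials have a common Lipschitz constant $\Lambda$ on a ball containing the range of $f$. Enlarge $\Lambda$ so that it also serves for $g$.

Let $Q\in\mathcal G(P)\cap\mathcal G(P^t)$. By (N3), its density is
$$1+(1-t)\sum_{i<r}\sigma_i\,K_1f_i\otimes K_2g_i+t\,K_1f_r\otimes K_2g_r.$$
Since $Q\in\mathcal G(P)$, its rank is at most $r$. So one of the families $(K_1f_i)_{i\le r}$ and $(K_2g_i)_{i\le r}$ is linearly dependent. By symmetry, assume $K_1w=0$ for a unit vector $w=h(f)$.

Let $X,X'$ be the input and output of $K_1$. Conditional expectation is the best predictor, and $E[w(X)\mid X']=0$. Therefore
$$1=E\,w(X)^2\le E\big[h(f(X))-h(K_1f(X'))\big]^2\le\Lambda^2\sum_{i<r}\big(1-\|K_1f_i\|_2^2\big).$$
Put $\kappa=\min_i\sigma_i^2/\Lambda^2$. As $K_2$ is a contraction and the $g_i$ are orthonormal,
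$$\Big\|\sum_{i<r}\sigma_iK_1f_i\otimes K_2g_i\Big\|_2^2\le\sum_{i<r}\sigma_i^2\|K_1f_i\|_2^2\le\chi^2(P)-\kappa.$$
Thus $\chi^2(Q)\le(\sqrt{\chi^2(P)-\kappa}+t)^2$, which is at most $\chi^2(P)-\kappa/2$ for small $t$.

For small $t$, the hypothesis and $\mathrm{TV}(P,P^t)\le t$ give
$$\Pr\nolimits_P\big(\hat P_n\in\mathcal G(P)\cap\mathcal G(P^t)\big)\ge1-2\alpha-nt.$$
Let $t\to0$, and take $\eta=\kappa/2$. ∎

### A.6 Normal laws

**Lemma 9.** *A nondegenerate normal law in dimension $k\ge2$ with no zero correlation has infinite partition rank.*

*Proof.* Let $\Omega$ be its precision matrix. The graph of nonzero off-diagonal entries is connected, since otherwise some correlation would vanish.

We first find a positive semidefinite quadratic form $q$ with the same off-diagonal entries as $\Omega$, whose kernel is spanned by a vector $v$ with no zero entry. Take the maximum spanning tree for the distinct edge weights $2^i+2^j$. Put $|v_j|=L^{2^j}$, with signs chosen so that $c_{ij}=-\Omega_{ij}v_iv_j$ is positive on the tree. As $L\to\infty$, the coefficient of any other edge is of smaller order than every coefficient on the tree path joining its ends. So for large $L$ we may take
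$$q(x)=\sum_{i<j}c_{ij}(x_i/v_i-x_j/v_j)^2.$$

Suppose the form of the copula is a sum of $R$ products. Let $Z_M$ be the closure of the set of $M\times\dots\times M$ tensors that are sums of $R$ such products. Its dimension is at most $2RM^{k-1}$, so it is a proper subset when $M>2R$. The family $(Z_M)$ is preserved by coordinatewise linear maps.

Let the step functions concentrate at points, and rescale them to absorb univariate factors. This shows that $Z_M$ contains the tensor
$$\Big(\exp\big(-\tfrac12q(x_{1,a_1},\dots,x_{k,a_k})\big)\Big)_a$$
for any real numbers $x_{j,a}$. Taking $x_{j,a}=Tav_j$ and $T\to\infty$ gives the diagonal unit tensor, for every $M$.

Every tensor of size $M$ is a coordinatewise linear image of the diagonal unit tensor of size $M^k$. So $Z_M$ contains all tensors, a contradiction. ∎
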